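# STOPPING RULES THAT BOUND THE MEAN INTEGRATED SQUARED ERROR WITH FEWER OBSERVATIONS THAN THE BEST FIXED SAMPLE

Claude

*Autonomous unpublished manuscript*

Let $X_1,X_2,\ldots$ be i.i.d. with a density $f$ that has three square integrable derivatives. Let $f$ be estimated with a given symmetric nonnegative kernel, either normal or Lipschitz with compact support. A stopping rule for bounding the mean integrated squared error (MISE) by $w$ is usually compared with $n_w$, the smallest fixed sample size that meets the bound with the best nonrandom bandwidth. It is shown that this benchmark can be beaten at every such $f$. A three-stage procedure that uses no knowledge of $f$ has MISE at most $w$ for all sufficiently small $w$, and its expected sample size is smaller than $n_w$ by an explicit multiple of $w^{-1}\int f^2$, to leading order. No stopping rule and bandwidth selector can improve the multiple, except on a set of densities of first category. The optimal saving is also found for two-stage procedures and for procedures that may depend on $f$.

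*AMS subject classifications.* Primary 62G07; secondary 62L12, 62L15, 62G20.

*Key words and phrases.* Density estimation, stopping rule, negative regret, second-order efficiency, mean integrated squared error.

## 1. Introduction and summary.

Let $X_1,X_2,\ldots$ be i.i.d. with density $f$ on the real line. Write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, and $g_h(x)=h^{-1}g(x/h)$. The kernel estimate, its integrated squared error and its MISE are

$$\hat f_n(x|h)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad I(n,h)=\|\hat f_n(\cdot|h)-f\|^2,\qquad M(n,h)=EI(n,h).$$

Throughout, $K$ is a symmetric probability density that is either normal or Lipschitz with compact support. The density $f$ belongs to the set $\mathcal D$ of densities with three square integrable weak derivatives. This set is a complete metric space under the distance $\int|f-g|+\|f-g\|+\|f'''-g'''\|$. Put

$$R=\|K\|^2,\qquad k_2=\int x^2K(x)\,dx,\qquad Q=\|f\|^2,\qquad \theta=\|f''\|^2 .$$

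For a bound $w>0$, define

$$V=\frac{4w}5,\qquad h_0=\Big(\frac V{k_2^2\theta}\Big)^{1/4},\qquad N=\frac R{Vh_0}.\tag{1.1}$$

To first order, $N$ is the sample size and $h_0$ the bandwidth needed to bring the MISE down to $w$. Martinsek (1992) replaced $\theta$ by an estimate and obtained stopping rules $T_w$ for which $ET_w/N\to1$ and the MISE is asymptotic to $w$ as $w\to0$. His rules try to reproduce the sample size of a statistician who knows $f$. The exact value of that sample size is

$$n_w=\min\{n: M(n,h)\le w\text{ for some }h>0\}.\tag{1.2}$$

The question considered here is whether $n_w$ is the right target. Can a stopping rule meet the bound with fewer than $n_w$ observations on average, and if so, how many fewer?

There is a reason to think it can. Most of the sampling error of $\hat f_n$ lies at frequencies of order $1/h$, where a smooth density has almost no energy. At those frequencies the realized error can be read from the data. One can therefore stop early when the sample is unusually good, and continue when it is unusually bad.

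A *procedure* is a family $(T_w,\hat h_w)$, where $T_w\ge1$ is a stopping time and $\hat h_w>0$ is a function of $X_1,\ldots,X_{T_w}$. It is *valid at $f$* if, for all sufficiently small $w$, $T_w$ is finite a.s. and $E_fI(T_w,\hat h_w)\le w$. Its *saving* is

$$\Delta_w(f)=V\{n_w-E_fT_w\}.\tag{1.3}$$

Let $\kappa=K*K$ and $\chi(x)=x\kappa'(x)$. The answers involve three constants:

$$\alpha=\frac{2Q\|\kappa\|^2}R,\qquad \beta=\frac{2Q\|\chi\|^2}R,\qquad \rho=\frac{\operatorname{Var}f''(X_1)}\theta .\tag{1.4}$$

Consider the following three-stage procedure. For $w<1$ put

$$m=\lceil 1/w\rceil,\qquad \mu=w^{-1/7},\qquad\lambda=w^{-2/9},\qquad\delta=w^{1/9},\qquad c_w=1/\log(1/w).$$

Let $W_1$ and $W_2$ be the Fourier transforms of

$$\omega_1=\kappa-\chi/9,\qquad \omega_2=(\kappa+\chi)/5 .$$

*Stage 1.* Take $m$ observations, and let $\Pi_1(t)$ be the average of $\cos t(X_i-X_j)$ over pairs $i\ne j$ among them. Compute

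$$\hat\theta=\frac1{2\pi}\int_{|t|\le\mu}t^4\,\Pi_1(t)\,dt,\qquad \hat Q=\frac1{2\pi}\int_{|t|\le\mu}\Pi_1(t)\,dt,$$

and truncate both to $[w,1/w]$. Substituting them for $\theta$ and $Q$ gives estimates $\hat h_0$, $\hat N$ and $\hat\gamma$ of $h_0$, $N$ and $\gamma=\alpha+\beta/9$.

*Stage 2.* Bring the sample size to $m'=\max\{m+2,\lfloor(1-\delta)\hat N\rfloor\}$. Let $\Pi_2$ be the analogue of $\Pi_1$ for $X_{m+1},\ldots,X_{m'}$, and compute

$$U_j=\frac1{2\pi V}\int_{|t|>\lambda}W_j(\hat h_0t)\,\Pi_2(t)\,dt,\qquad j=1,2.\tag{1.5}$$

*Stage 3.* Bring the sample size to

$$T_w=\max\Big\{m',\ \Big\lceil\hat N(1+U_1)-\frac{\hat Q+\hat\gamma-c_w}V\Big\rceil\Big\},\tag{1.6}$$

and estimate $f$ from all $T_w$ observations, with bandwidth

$$\hat h_w=\hat h_0\,(T_w/\hat N)^{-1/5}\max\{1+U_2,\tfrac12\}.\tag{1.7}$$

**THEOREM 1.** *For every $f\in\mathcal D$, the procedure (1.6)–(1.7) is valid at $f$. As $w\to0$, its MISE is asymptotic to $w$ and*

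$$E_fT_w=n_w-\frac{5}{2R}\Big(\|\kappa\|^2+\frac19\|\chi\|^2\Big)\frac{\|f\|^2}{w}+o\Big(\frac1w\Big).\tag{1.8}$$

*Equivalently, $\Delta_w(f)\to\alpha+\beta/9$.*

The next theorem shows that (1.8) is optimal, and measures what is gained by the third stage and by knowledge of $f$. Call a procedure *two-stage* if $T_w$ is a function of the first $m(w)$ observations, where $m(w)=o(w^{-5/4})$ is nonrandom. Its bandwidth may depend on the whole sample. This class contains all fixed-sample procedures and the two-stage procedure of Martinsek (1992).

**THEOREM 2.** *Consider either of the following classes, with the constants shown.*

| Class | $\gamma(f)$ | $\gamma^*(f)$ |
|---|---|---|
| Two-stage procedures | $\beta/10$ | $\beta/10+2\rho/5$ |
| All procedures | $\alpha+\beta/9$ | $\alpha+\beta/9+17\rho/18$ |

(a) *Fix $f\in\mathcal D$. Every procedure in the class that is valid at $f$ has $\limsup\Delta_w(f)\le\gamma^*(f)$. Some procedure in the class, depending on $f$, is valid at $f$ and has $\Delta_w(f)\to\gamma^*(f)$.*

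(b) *For every procedure in the class, the set of $f\in\mathcal D$ at which it is valid and has $\liminf\Delta_w(f)>\gamma(f)$ is of first category in $\mathcal D$. Some procedure in the class is valid at every $f\in\mathcal D$ and has $\Delta_w(f)\to\gamma(f)$ at every $f\in\mathcal D$.*

**COROLLARY.** *Suppose in addition that $K$ and $f$ are log-concave. Then $\alpha+\beta/9>\beta/10+2\rho/5$. Hence, for small $w$, the procedure of Theorem 1 uses fewer observations on average than any fixed-sample procedure valid at $f$. This includes one that is told $f$ and chooses its bandwidth to minimize the realized integrated squared error.*

REMARK. The saving has order $n_w^{4/5}$. For the normal kernel, $\alpha=\sqrt2\,Q$ and $\beta=3\alpha/4$, so the third stage multiplies the optimal data-driven saving by $130/9$. If $f$ is also normal, the leading term of the saving is the fraction $1.62\,N^{-1/5}$ of the sample, about 10% at $N=10^6$. These are asymptotic statements. How small $w$ must be depends on $f$, and the tuning constants were chosen for ease of proof. Optimality refers to estimates built from the given kernel $K$.

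Martinsek's (1992) theorem needs less smoothness than is assumed here, but determines the expected sample size only to within $o(w^{-5/4})$. The minimax theory of Efromovich (1995), which allows arbitrary estimates, is also of first order. In sequential estimation of a mean, the regret relative to the best fixed sample size is typically bounded [Chow and Martinsek (1982), Woodroofe (1985)]. It can be negative for certain distributions [Martinsek (1983)] or at a chosen parameter value [Takada (1992)]. In (1.8) the excess of $E_fT_w$ over $n_w$ tends to $-\infty$ at every density in the model.

The closest earlier work concerns a fixed sample size. Hall and Marron (1987) showed that the bandwidth minimizing $I(n,h)$ improves on the best nonrandom bandwidth by an amount of order $1/n$. Hall and Johnstone (1992) showed that part of this improvement can be recovered from the data, and gave the information bound. The first row of the table is essentially their phenomenon, measured in observations. The contribution here is the second row, where the sample size is also optimized.

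Several tools are borrowed. The decomposition (2.4) is that of Hall (1984). Frequency-truncated estimates of $\theta$ appear in Chiu (1991), and triple sampling in Hall (1981). Bounding all stopping times by subtracting a martingale and minimizing along each path is the device of Davis and Karatzas (1994) and Rogers (2002).

## 2. Proof of Theorem 1.

The proof rests on an expansion that applies to all procedures and is used again in Section 3. Put $\varepsilon=(NV)^{-1/2}=(h_0/R)^{1/2}$, so that

$$w\asymp\varepsilon^8,\qquad h_0\asymp\varepsilon^2,\qquad N\asymp\varepsilon^{-10},\qquad\delta\asymp\varepsilon^{8/9}.$$

Write $\phi_g(t)=\int e^{itx}g(x)\,dx$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The functions $f,f',f''$ are bounded, and $\kappa,x\kappa',x^2\kappa''$ are bounded and integrable. The letters $c,C$ denote positive constants. In Lemmas 1–4, constants and remainders are uniform over procedures, and over $f$ in a small neighborhood of any given member of $\mathcal D$.

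An event is *very likely* if its complement has probability $O(w^p)$ for every $p$. Write $Y\prec y$, or $Y=O_\prec(y)$, if $|Y|\le w^{-\eta}y$ is very likely for each $\eta>0$. When $Y$ depends on $(n,h)$, the inequality is to hold simultaneously over the stated range.

Bounds $\|Y\|_p\le C_py$ for all $p$ imply $Y\prec y$, by Markov's inequality and a union bound. Indeed, in each use below $n$ takes polynomially many values (in $1/w$), $1/y$ is polynomially bounded, and $Y$ and $y$ have polynomially bounded Lipschitz constants in $h$. A polynomially fine grid of bandwidths therefore suffices. The complement of a very likely event contributes negligibly to the expectation of a polynomially bounded variable.

For bounded $g$, assumed even in the definition of $S_n$, let

$$\bar g(x,y)=g(x-y)-g*f(x)-g*f(y)+\langle g*f,f\rangle,$$

$$S_n[g]=\sum_{i\ne j\le n}\bar g(X_i,X_j),\qquad Z_n[g]=\sum_{i\le n}\{g(X_i)-Eg(X_1)\}.$$

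These are mean zero martingales, and any $S_n$ is uncorrelated with any $Z_n$. Hoeffding's decomposition is

$$\frac1{n(n-1)}\sum_{i\ne j\le n}g(X_i-X_j)=\langle g*f,f\rangle+\frac2nZ_n[g*f]+\frac{S_n[g]}{n(n-1)}.\tag{2.1}$$

**LEMMA 1.** *For $p\ge2$ and $0\le l<n$,*

$$\|Z_n[g]-Z_l[g]\|_p\le C_p\{(n-l)^{1/2}\|g\|+\sup|g|\}.\tag{2.2}$$

*If $g$ is even, $\sup|g|\le\Gamma$ and $\|g\|^2\le\Gamma$, then*

$$\|S_n[g]-S_l[g]\|_p\le C_p\{(n-l)(n+\Gamma)\Gamma\}^{1/2}.\tag{2.3}$$

PROOF. Since $f$ is bounded, (2.2) follows from Bernstein's inequality. Given $X_j$, the increment $S_j-S_{j-1}=2\sum_{i<j}\bar g(X_i,X_j)$ is a sum of independent centered terms, each bounded by $C\Gamma$ and with variance at most $C\Gamma$. Its $L^p$ norm is thus at most $C_p\{(n\Gamma)^{1/2}+\Gamma\}$. The inequalities of Burkholder and Minkowski give (2.3). □

Let $b_h=K_h*f-f$. Expanding the square gives

$$I(n,h)=M(n,h)+\frac{S_n[\kappa_h]}{n^2}+\frac{2Z_n[K_h*b_h]}n-\frac{2Z_n[\kappa_h*f]}{n^2},\tag{2.4}$$

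$$M(n,h)=\frac R{nh}-\frac{\|K_h*f\|^2}n+\|b_h\|^2.$$

For all real $s$,

$$|\{1-\phi_K(s)\}^2-k_2^2s^4/4|\le Cs^6,\qquad |2\phi_K(s)\{\phi_K(s)-1\}+k_2s^2|\le C|s|^3 .$$

Put $r_h=2K_h*b_h-k_2h^2f''$. Plancherel's identity, and Taylor's formula for the last bound, show that

$$\|b_h\|^2=\tfrac14k_2^2\theta h^4+O(h^6),\quad\|K_h*f\|^2=Q+O(h^2),\quad\|r_h\|\le Ch^3,\quad\sup|r_h|\le Ch^2.\tag{2.5}$$

Represent a pair $(n,h)$ by

$$z=(u,v),\qquad u=\log(n/N),\qquad v=\log(h/h_0)+u/5,$$

and define the Lagrangian loss

$$\Lambda(n,h)=N\{I(n,h)-w\}+V(n-N)+Q=\varepsilon^{-2}\{I(n,h)/V+e^u-\tfrac94\}+Q.\tag{2.6}$$

By (1.1),

$$F(z):=\frac1V\Big(\frac R{nh}+\frac{k_2^2\theta h^4}4\Big)+e^u=e^{-4u/5}\Big(e^{-v}+\frac{e^{4v}}4\Big)+e^u .$$

The function $F$ is strictly convex, and near the origin

$$F(z)=\tfrac94+q(z)+O(|z|^3),\qquad q(x)=\tfrac9{10}x_1^2+\tfrac52x_2^2 .$$

In particular, $F(z)-9/4\ge c\min(|z|^2,1)$ for all $z$.

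Introduce the martingales

$$A_n=\frac\varepsilon NS_n[\kappa_{h_0}],\qquad D_n=\frac\varepsilon NS_n[\chi_{h_0}],\qquad L_n=\frac{Z_n[f'']}{(N\theta)^{1/2}},\qquad H_n=\frac{A_{n\wedge\bar N}+L_{n\wedge\bar N}}\varepsilon,$$

where $\bar N=\lceil3N\rceil$. By Lemma 1, $A_n,D_n,L_n$ have bounded moments of every order for $n\le\bar N$. Write $A,D,L$ for their values at $n=\lfloor N\rfloor$, and set

$$\zeta^\circ=\Big(A-\frac D9,\ \frac{A+D}5\Big),\qquad a=\Big(\frac79,-\frac25\Big),\qquad\zeta=\zeta^\circ+La .$$

The density of $X_1-X_2$ is Lipschitz and equals $Q$ at zero. Consequently, for $g,\tilde g\in\{\kappa,\chi\}$,

$$E\,S_n[g_h]S_n[\tilde g_h]=2n(n-1)\{Q\langle g,\tilde g\rangle/h+O(1)\}.$$

Integration by parts gives $\langle\kappa,\chi\rangle=-\|\kappa\|^2/2$. Up to errors $O(\varepsilon^2)$, therefore, $EA^2=\alpha$, $ED^2=\beta$, $EAD=-\alpha/2$ and $EL^2=\rho$. To the same accuracy,

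$$\tfrac9{10}E(\zeta_1^\circ)^2=\alpha+\frac\beta{90},\qquad\tfrac52E(\zeta_2^\circ)^2=\frac\beta{10},\qquad\tfrac9{10}E(La_1)^2=\frac{49\rho}{90},\qquad\tfrac52E(La_2)^2=\frac{2\rho}5 .\tag{2.7}$$

Since $L$ is uncorrelated with $\zeta^\circ$, and $q(a)=17/18$,

$$Eq(\zeta)=\alpha+\beta/9+17\rho/18+O(\varepsilon^2).\tag{2.8}$$

**LEMMA 2.** *Uniformly over $|z|\le1$,*

$$\Lambda(n,h)-H_n=\frac{F(z)-9/4}{\varepsilon^2}-\frac{\frac95u\zeta_1+5v\zeta_2}\varepsilon+O_\prec\Big(\varepsilon+\frac{|z|^{3/2}}\varepsilon\Big).\tag{2.9}$$

*Uniformly over $|z|\le\delta$,*

$$\Lambda(n,h)-H_n=q(z/\varepsilon-\zeta)-q(\zeta)+O_\prec(\varepsilon^{1/3}).\tag{2.10}$$

PROOF. By (2.5),

$$E\Lambda(n,h)=\varepsilon^{-2}\{F(z)-\tfrac94\}+O(|z|+\varepsilon^2),\tag{2.11}$$

and $|z|\le\varepsilon+|z|^{3/2}/\varepsilon$. It remains to treat $N$ times the three random terms of (2.4). By (2.2), the last of these is $O_\prec(\varepsilon^5)$.

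Put $s=\log(h/h_0)=v-u/5$. Since $h\,\partial\kappa_h/\partial h=-(\kappa+\chi)_h$, Taylor's formula shows that $\kappa_h-\kappa_{h_0}+s(\kappa+\chi)_{h_0}$ is $s^2$ times a function to which (2.3) applies with $\Gamma=C/h_0$. Hence

$$Nn^{-2}S_n[\kappa_h]=\varepsilon^{-1}e^{-2u}\{A_n-s(A_n+D_n)+O_\prec(s^2+\varepsilon^2)\}.$$

By (2.2) and (2.5), $Z_n[r_h]\prec N^{1/2}h_0^3+h_0^2\asymp\varepsilon$. Hence

$$2Nn^{-1}Z_n[K_h*b_h]=\varepsilon^{-1}e^{2s-u}L_n+O_\prec(\varepsilon).$$

Add these two expressions, subtract $H_n$ and expand the exponentials. The result is

$$\varepsilon^{-1}\{-2uA_n-s(A_n+D_n)+(2s-u)L_n\}+O_\prec(\varepsilon+|z|^2/\varepsilon).$$

By Lemma 1, each of $A_n-A$, $D_n-D$ and $L_n-L$ is $O_\prec\{(|u|+1/N)^{1/2}\}$. The subscripts can thus be dropped within the error allowed in (2.9). The expression in braces then equals

$$-u\big(\tfrac95A-\tfrac15D+\tfrac75L\big)-v(A+D-2L)=-\tfrac95u\zeta_1-5v\zeta_2 .$$

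This proves (2.9). Completing the square gives (2.10), because $\delta^3/\varepsilon^2\asymp\varepsilon^{2/3}$ and $\delta^{3/2}/\varepsilon\asymp\varepsilon^{1/3}$. □

**LEMMA 3.** *Outside an event of probability $O(\varepsilon^{5/2})$,*

$$\Lambda(n,h)-H_n\ge c\,\delta^2/\varepsilon^2\quad\text{for all }n\ge1\text{ and }h>0\text{ with }|z|>\delta .$$

PROOF. For $\delta<|z|\le1$, (2.9) gives the lower bound $c|z|^2/\varepsilon^2-O_\prec(|z|/\varepsilon)$. This suffices, since $\delta/\varepsilon\asymp\varepsilon^{-1/9}$.

For $|z|>1$, use $H_n\prec1/\varepsilon$ and (2.6). It is enough to prove

$$I(n,h)/V+e^u\ge\tfrac94+c.\tag{2.12}$$

This is clear if $n\ge3N$ or $I(n,h)\ge3V$. Since $K\ge0$, we have $R/(nh)\le\|\hat f_n\|^2\le R/h$. Thus $I(n,h)\ge Q/4$ unless

$$R/(4Qn)\le h\le4R/Q.\tag{2.13}$$

Assume (2.13) from now on.

Suppose first that $N^{1/20}\le n<3N$. Restricting the Fourier integral for $\|b_h\|^2$ to a small fixed interval shows that $\|b_h\|^2\ge ch^4$. Therefore $\bar M:=R/(nh)+\|b_h\|^2\ge cn^{-4/5}$. By (2.4) and Lemma 1,

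$$I(n,h)-\bar M\prec n^{-1}h^{-1/2}+n^{-1/2}\|b_h\|\le C(\bar M/n)^{1/2}\le C\bar MN^{-1/200}.$$

So it is very likely that $I(n,h)=\{1+o(1)\}\bar M$ throughout this range. If $\bar M\ge4V$, (2.12) follows. If $\bar M<4V$, then $h\le Ch_0$, and (2.5) gives $\bar M/V+e^u=\{1+o(1)\}F(z)$. Again (2.12) follows.

Suppose next that $n<N^{1/20}$. We bound the probability that $I(n,h)\le3V$ for some $h$. Choose $x_0$ so that $f$ gives mass at least $3/4$ to $[-x_0,x_0]$. Choose $t_0>0$ so that

$$\phi_K(ht)\ge\tfrac12,\qquad\operatorname{Re}\{e^{itx}\overline{\phi_f(t)}\}\ge\tfrac12$$

for $0\le t\le t_0$, $|x|\le x_0$ and $h\le4R/Q$. Then

$$G(x)=\int_0^{t_0}\operatorname{Im}\{e^{itx}\overline{\phi_f(t)}\}\,dt$$

has derivative at least $t_0^2/4$ on $[-x_0,x_0]$.

If $I(n,h)\le3V$ and $w$ is small, $\hat f_n$ gives mass more than $1/2$ to $[-x_0,x_0]$. By symmetry of $K$, some $X_i$ must lie in this interval. Moreover, if $\phi_n$ is the empirical characteristic function, then

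$$\phi_K(ht)\operatorname{Im}\{\phi_n(t)\overline{\phi_f(t)}\}=\operatorname{Im}\big[\{\phi_K(ht)\phi_n(t)-\phi_f(t)\}\overline{\phi_f(t)}\big].$$

The Cauchy–Schwarz inequality and Plancherel's identity now give $|\sum_{j\le n}G(X_j)|\le CnV^{1/2}$, a condition that does not involve $h$. Given the other observations, it confines $X_i\in[-x_0,x_0]$ to an interval of length $CnV^{1/2}$. Summing over $i\le n<N^{1/20}$ bounds the probability by $CN^{3/20}V^{1/2}=O(\varepsilon^{5/2})$. □

For a procedure, let $\Lambda$ and $z$ denote the values at $(T_w,\hat h_w)$.

**LEMMA 4.** *If $T_w<\infty$ a.s., then for each fixed $k>0$,*

$$E\Lambda\ge-Eq(\zeta)+E\{q(z/\varepsilon-\zeta)\wedge k\}-o(1).\tag{2.14}$$

*If also $|z|\le\delta$ is very likely, and $T_w$, $\hat h_w$ and $1/\hat h_w$ are polynomially bounded, then*

$$E\Lambda=-Eq(\zeta)+Eq(z/\varepsilon-\zeta)+O(\varepsilon^{1/4}).\tag{2.15}$$

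PROOF. Since $H_n$ is constant after time $\bar N$, optional stopping gives $EH_{T_w}=0$. By Lemmas 2 and 3, outside an event of probability $O(\varepsilon^{5/2})$,

$$\Lambda-H_{T_w}\ge q(z/\varepsilon-\zeta)\wedge k-q(\zeta)-\varepsilon^{1/4}.$$

On the exceptional event, the left side is at least $-C\varepsilon^{-2}-\max_n|H_n|$ and the right side is at most $k$. Doob's inequality gives $\|\max_n|H_n|\|_2\le C/\varepsilon$, so this event contributes $o(1)$. This proves (2.14). Equation (2.15) follows by taking expectations in (2.10). □

If $EY=0$, then for every real $x$,

$$E\{(x-Y)^2\wedge k\}\ge EY^2-8EY^4/k.\tag{2.16}$$

To see this, truncate $x$ and $Y$ to $[-k^{1/2}/2,k^{1/2}/2]$. The left side is at least the variance of the truncated $Y$, and that variance is at least the right side.

**LEMMA 5.** *As $w\to0$, $V(n_w-N)+Q\to0$.*

PROOF. Fix $\eta>0$, and take $h=h_0$ and $n=\lceil N-(Q-\eta)/V\rceil$. Then $z=O(\varepsilon^2)$. By (2.6) and (2.11), $N\{M(n,h)-w\}=-\eta+o(1)$. Hence $n_w\le n$ for small $w$.

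Conversely, apply (2.14) to a nonrandom pair $(n_w,h)$ with $M(n_w,h)\le w$. Use

$$q(x)\wedge2k\ge(\tfrac9{10}x_1^2)\wedge k+(\tfrac52x_2^2)\wedge k\tag{2.17}$$

and apply (2.16) to each coordinate. This gives $V(n_w-N)+Q\ge E\Lambda\ge-C/k-o(1)$. Now let $k\to\infty$. □

**LEMMA 6.** *For the procedure (1.6)–(1.7), it is very likely that*

$$|\hat\theta-\theta|+|\hat Q-Q|\le C\varepsilon^{16/7}.\tag{2.18}$$

*Furthermore, for $j=1,2$,*

$$E(U_j\mid X_1,\ldots,X_m)=O(\varepsilon^{8/3}),\qquad U_j/\varepsilon=\zeta_j^\circ+O_\prec(\varepsilon^{1/9}).\tag{2.19}$$

PROOF. Before truncation, $\hat\theta$ has the form (2.1) with $\phi_g(t)=t^4\,1\{|t|\le\mu\}$. Its bias is at most $\mu^{-2}\|f'''\|^2=O(\varepsilon^{16/7})$. We have $\|g*f\|\le C\mu$ and $\sup|g*f|\le C\mu^{3/2}$, and (2.3) applies to $g/\mu^4$ with $\Gamma=C\mu$. The random terms in (2.1) are therefore

$$O_\prec(\mu m^{-1/2}+\mu^{9/2}/m)=O_\prec(\varepsilon^{20/7}).$$

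The same argument, with smaller bounds, applies to $\hat Q$. This proves (2.18).

Condition on the first stage. Then $VU_j$ has the form (2.1) for the second-stage sample, with $\phi_g(t)=W_j(\hat h_0t)1\{|t|>\lambda\}$. Here $W_j$ is bounded, and it is integrable because $\omega_j$ and $\omega_j'$ are square integrable. The conditional mean of $VU_j$ is at most $C\lambda^{-6}$ in absolute value. This gives the first part of (2.19).

Now suppose (2.18) holds. Then $\hat h_0/h_0=1+O(\varepsilon^2)$, and both $m'$ and $m'-m$ equal $N\{1+O(\delta)\}$. Since $\|g*f\|\le C\lambda^{-3}$ and $\sup|g*f|\le C$, the linear term of (2.1) contributes

$$O_\prec\{\varepsilon(N^{1/2}\lambda^{-3}+1)\}=O_\prec(\varepsilon)$$

to $U_j/\varepsilon$. The remaining term is $\{1+O(\delta)\}\varepsilon N^{-1}S'[g]$, where $S'$ is formed from the second-stage observations. We make three replacements, each justified by (2.3).

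1. Replace $g$ by $(\omega_j)_{\hat h_0}$. The difference has a bounded Fourier transform supported in $[-\lambda,\lambda]$, so one may take $\Gamma=C\lambda$. The error is $O_\prec(\varepsilon\lambda^{1/2})=O_\prec(\varepsilon^{1/9})$.
2. Replace $\hat h_0$ by $h_0$. The difference of kernels is $\varepsilon^2$ times a function with $\Gamma=C/h_0$. The error is $O_\prec(\varepsilon^2)$.
3. Replace $S'$ by $S_{\lfloor N\rfloor}$. For each possible value of $m'$, this adds or removes $O(N\delta)$ observations. By exchangeability and a union bound over these values, the error is $O_\prec(\delta^{1/2})$.

The result is $\varepsilon N^{-1}S_{\lfloor N\rfloor}[(\omega_j)_{h_0}]=\zeta_j^\circ$. □

PROOF OF THEOREM 1. The truncation in Stage 1 makes $T_w$, $\hat h_w$ and $1/\hat h_w$ polynomially bounded. By Lemma 6, $U_j\prec\varepsilon$. It is thus very likely that the maximum in (1.6) is attained by its second entry, and the maximum in (1.7) by its first. It follows that

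$$z/\varepsilon=\zeta^\circ+O_\prec(\varepsilon^{1/9}).$$

By (2.7), (2.8) and (2.15),

$$E\Lambda=-Eq(\zeta)+Eq(La)+O(\varepsilon^{1/10})=-\gamma+O(\varepsilon^{1/10}),\tag{2.20}$$

where $\gamma=\alpha+\beta/9$.

Next take expectations in (1.6), conditioning first on Stage 1. On the event (2.18), $V(\hat N-N)=O(\varepsilon^{2/7})$ and $V\hat N\,E(U_1\mid X_1,\ldots,X_m)=O(\varepsilon^{2/3})$. Hence

$$V(ET_w-N)+Q=-\gamma+c_w+O(\varepsilon^{2/7}).\tag{2.21}$$

Subtracting (2.21) from (2.20) and using (2.6),

$$N\{EI(T_w,\hat h_w)-w\}=-c_w+O(\varepsilon^{1/10}).$$

The right side is negative for small $w$ and tends to zero. So the procedure is valid, and its MISE is asymptotic to $w$. Finally, (1.8) follows from (2.21) and Lemma 5. □

## 3. Proofs of Theorem 2 and the Corollary.

We first construct the procedures that attain the four constants, and then prove that the constants cannot be exceeded.

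PROOF OF ATTAINMENT. For each $j$, one may keep $U_j$ in (1.6)–(1.7), replace it by $0$, or, when $f$ is known, replace it by $U_j+\varepsilon a_j(L_{m'}-L_m)$. The added term has conditional mean zero given Stage 1, and $L_{m'}-L_m-L\prec\delta^{1/2}$. In the three cases, $z/\varepsilon=\xi+O_\prec(\varepsilon^{1/9})$, with $\xi_j$ equal to $\zeta_j^\circ$, $0$ and $\zeta_j$, respectively.

In every case $\xi_j$ and $\zeta_j-\xi_j$ are uncorrelated, so (2.15) gives

$$E\Lambda=-Eq(\xi)+O(\varepsilon^{1/10}).$$

Let $\hat\gamma$ be the limit of $Eq(\xi)$, with $Q$ replaced by $\hat Q$ when $f$ is unknown. The proof of Theorem 1 then shows that the procedure is valid and that its saving tends to this limit.

By (2.7), the choices $\xi=(0,\zeta_2^\circ)$, $(0,\zeta_2)$, $\zeta^\circ$ and $\zeta$ give the four entries of the table. The first two are two-stage procedures, since $T_w$ is then determined by $X_1,\ldots,X_m$. □

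PROOF OF THE BOUND IN (a). If a procedure is valid at $f$, then (2.6) and Lemma 5 give

$$\Delta_w(f)\le-E_f\Lambda+o(1).\tag{3.1}$$

For general procedures, the bound follows from (2.8) and (2.14).

For a two-stage procedure, $u$ is a function of the first $m(w)=o(N)$ observations. By Lemma 1, deleting these observations from the sums defining $\zeta_1$ changes it by $o(1)$ in $L^2$. The modified variable is centered and independent of $u$. Applying (2.16) conditionally on $u$, and then (2.7), we obtain

$$E\big[\{\tfrac9{10}(u/\varepsilon-\zeta_1)^2\}\wedge k\big]\ge\alpha+\frac\beta{90}+\frac{49\rho}{90}-\frac Ck-o(1),\tag{3.2}$$

locally uniformly in $f$. Insert this in (2.14) and let $k\to\infty$. By (2.8), $\liminf E_f\Lambda\ge-\beta/10-2\rho/5$, as required. □

Part (b) uses the following case of the Hájek–Le Cam local asymptotic minimax theorem [van der Vaart (1998), Theorem 8.11]. Suppose $\{f_\tau\}$ is differentiable in quadratic mean at $\tau=0$, with Fisher information 1. Let $Y_n$ be any statistics based on $n$ observations, let $\sigma$ be real, and let $\ell(y)=(by^2)\wedge k$ with $b,k>0$. Then

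$$\sup_J\ \liminf_{n\to\infty}\ \max_{t\in J}E_{f_{t/\sqrt n}}\,\ell(Y_n-\sigma t)\ge E\ell(\sigma Z),\tag{3.3}$$

where $J$ ranges over finite sets of reals and $Z$ is standard normal.

Below, $E_f\Lambda$ is always computed with the constants belonging to $f$. It is taken to be $+\infty$ if $P_f(T_w=\infty)>0$.

**LEMMA 7.** *Fix a procedure in either class, $f\in\mathcal D$ and $\eta>0$. There are $w_i\to0$ and $f_i\to f$ in $\mathcal D$ such that $E_{f_i}\Lambda\ge-\gamma(f)-\eta$ at $w=w_i$.*

PROOF. Choose $\psi$, a constant plus a smooth compactly supported function, so that $E_f\psi(X_1)=0$, $E_f\psi^2(X_1)=1$, and

$$\sigma=\theta^{-1/2}E_f\{\psi(X_1)f''(X_1)\}$$

satisfies $\sigma^2>\rho-\eta/2$. This is possible because such functions are dense among the centered elements of $L^2(f\,dx)$. For small $\tau$, $f_\tau=(1+\tau\psi)f$ lies in $\mathcal D$, at distance $O(|\tau|)$ from $f$. The family is differentiable in quadratic mean at $0$, with information 1.

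Let $n'=\lceil N(1+\delta)\rceil$ and $\tau=t/\sqrt{n'}$, with $t$ fixed. A superscript $t$ marks quantities defined from $f_\tau$. Unmarked quantities are defined from $f$. The ratios $\theta^t/\theta$, $N^t/N$, $h_0^t/h_0$ and $\varepsilon^t/\varepsilon$ are all $1+O(N^{-1/2})$. We claim that, under $f_\tau$,

$$\zeta^t=\zeta-\sigma t\,a+o_P(1).\tag{3.4}$$

By Lemma 1, the constants $N^t,h_0^t,\theta^t,\varepsilon^t$ in $A^t,D^t,L^t$, and the function $f_\tau''$ in $L^t$, may be replaced by their unmarked versions at a cost of $o_P(1)$. Only the centering then differs. Since $E_{f_\tau}f''(X_1)-E_ff''(X_1)=\tau\sigma\theta^{1/2}$, we get $L^t=L-\sigma t+o_P(1)$.

With $d=f_\tau-f$, we have the identity

$$S_n[g]=S_n^t[g]+2(n-1)Z_n^t[g*d]+n(n-1)\langle g*d,d\rangle .$$

For $g=\kappa_{h_0}$ or $\chi_{h_0}$, both $\sup|g*d|$ and $\int|d|$ are $O(N^{-1/2})$. At $n=\lfloor N\rfloor$ the last two terms are thus $O_P(N)$, and they contribute $O_P(\varepsilon)$ to $A$ and $D$. This proves (3.4).

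We also have $z^t/\varepsilon^t=\{1+o(1)\}z/\varepsilon+o(1)$. The function $q\wedge2k$ is Lipschitz and constant outside a compact set, and $\zeta^t$ is tight. Hence

$$\mathcal Q:=q(z^t/\varepsilon^t-\zeta^t)\wedge2k=q(z/\varepsilon-\zeta+\sigma t\,a)\wedge2k+o_P(1).\tag{3.5}$$

On $\{T_w>n'\}$ we have $u^t/\varepsilon^t\ge c\delta/\varepsilon\to\infty$. Thus

$$P_{f_\tau}(T_w>n',\ \mathcal Q<2k)\to0.\tag{3.6}$$

Consider the class of all procedures. On $\{T_w\le n'\}$, define $Y$ so that $-Ya$ is the projection of $z/\varepsilon-\zeta$ on $a$ in the inner product associated with $q$. Put $Y=0$ otherwise. Then $Y$ is a function of $X_1,\ldots,X_{n'}$ that does not involve $t$. By (3.5) and (3.6),

$$\mathcal Q\ge\{\tfrac{17}{18}(Y-\sigma t)^2\}\wedge k-o_P(1).$$

For a two-stage procedure, define $Y$ on $\{T_w\le n'\}$ by $v/\varepsilon-\zeta_2=-Ya_2$, and put $Y=0$ otherwise. Using (2.17) as well, we get

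$$\mathcal Q\ge\{\tfrac9{10}(u^t/\varepsilon^t-\zeta_1^t)^2\}\wedge k+\{\tfrac25(Y-\sigma t)^2\}\wedge k-o_P(1).$$

In both inequalities the $o_P(1)$ term is bounded, so we may take expectations.

Apply (2.14) under $f_\tau$, and in the two-stage case apply (3.2) as well. Both are uniform near $f$, and $\alpha,\beta,\rho$ are continuous on $\mathcal D$. With $b=17/18$ or $b=2/5$ according to the class, so that $\gamma^*-\gamma=b\rho$, we obtain

$$E_{f_\tau}\Lambda\ge-\gamma(f)-b\rho+E_{f_\tau}\big[\{b(Y-\sigma t)^2\}\wedge k\big]-C/k-o(1).$$

Let $w\to0$ along a sequence on which $n'$ runs through all large integers. For large $k$, (3.3) supplies a finite set $J$ such that, eventually, the right side exceeds $-\gamma(f)-\eta$ for some $t\in J$. The corresponding densities $f_\tau$ converge to $f$. □

PROOF OF THE BOUND IN (b). For fixed $w$, the map $f\mapsto E_f\Lambda$ is lower semicontinuous on $\mathcal D$. Indeed, $E_fT_w=\sum_{n\ge0}P_f(T_w>n)$ is a sum of nonnegative continuous functions of $f$. Similarly, the expected error on $\{T_w<\infty\}$ is the supremum over $l$ of the continuous functions

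$$\sum_{n\le l}E_f\big[\{I(n,\hat h_w)\wedge l\}\,1\{T_w=n\}\big].$$

The remaining quantities in (2.6) are continuous in $f$. Therefore the sets

$$\mathcal C_j=\{f\in\mathcal D:\ E_f\Lambda\le-\gamma(f)-1/j\ \text{ for all }w\le1/j\}$$

are closed. By Lemma 7 and continuity of $\gamma$, they have empty interior. By (3.1), any $f$ at which the procedure is valid and $\liminf\Delta_w(f)>\gamma(f)$ belongs to some $\mathcal C_j$. This completes the proof of Theorem 2. □

PROOF OF THE COROLLARY. We use the known inequality $\|g\|^2\ge\frac12\sup g$ for a log-concave density $g$. To prove it, let $G$ be the distribution function of $g$. The function $g\circ G^{-1}$ has the nonincreasing derivative $(\log g)'\circ G^{-1}$, so it is concave and nonnegative on $(0,1)$. Its integral, which equals $\|g\|^2$, is therefore at least half its supremum.

Convolution preserves log-concavity, and $\kappa(0)=R$. Hence $\|\kappa\|^2\ge R/2$, and

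$$\alpha\ge Q\ge\tfrac12\sup f\ge\frac{\int f\,(f'')^2}{2\theta}\ge\frac\rho2 .$$

Since $\beta>0$, the stated inequality follows. The comparison with fixed-sample procedures follows from Theorems 1 and 2(a). □
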